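# One Mean Value Suffices: A Short Proof of Oracle-Noise Separation in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A zeroth-order (ZO) gradient estimate divides the difference of two noisy evaluations by a small scale $\mu$. The oracle-noise separation theorem of Chen, Qiu, Wei, Shu and He bounds the resulting noise by a multiple of $1/\mu^2$ for independent evaluations, and by a quantity that stays bounded as $\mu\to0$ for a shared minibatch. We give a shorter proof with the same hypotheses and constants. The noise-free estimator is a conditional mean, so replacing it by any other function of the search direction can only increase the mean-square error. The shared-minibatch bound then follows from the mean value theorem and a triangle inequality, with no integral remainder and no expansion of the full objective. The argument also covers symmetric differences, and a one-line refinement halves the smoothness constant, which is best possible.

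## 1 Introduction

ZO optimization replaces gradients by finite differences along random directions [2, 3, 4]. Because it needs only forward passes, it is an economical way to fine-tune large language models [5]. Its accuracy depends on whether the two evaluations in a finite difference see the same data (earlier work is reviewed in App. A).

Chen et al. [1] quantify this dependence in their main result, the oracle-noise separation theorem [1, Thm. 1]. It contrasts on-policy reinforcement learning (RL), where the data are *mismatched*, with Boltzmann Targeted SFT (BOLT), where they are *matched*. The mismatched half is a direct variance computation. The matched half takes seven steps [1, App. C.6], built around an integral-remainder expansion of the difference between the minibatch and full objectives. We ask: *can the same constants be reached without that expansion?*

They can, because the full objective need not be expanded at all. Given the direction $u$, the noise-free estimator $g_F$ is the mean of the noisy estimator $\hat g$. It is therefore at least as close to $\hat g$ in mean square as the simpler vector $uu^\top\nabla F(\theta)$. On a shared minibatch $\mathcal B$, the mean value theorem gives $\hat g=uu^\top\nabla F_{\mathcal B}(z)$ for a point $z$ between the two queries. Hence
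$$
\mathbb E\|\hat g-g_F\|^2\;\le\;\mathbb E\big\|uu^\top\big(\nabla F_{\mathcal B}(z)-\nabla F(\theta)\big)\big\|^2 .
$$
The factor $1/\mu$ has disappeared, and the hypotheses on smoothness and gradient variance apply directly to what is left.

This note contributes the following.

1. **A shorter proof at full strength.** We prove the separation theorem (Thm. 1) from the bias–variance identity, the mean value theorem, the triangle inequality and standard Gaussian moments. No result of [1] is used.
2. **By-products of the argument.** We obtain a lower bound for mismatched data, the matched bound for symmetric differences, and the optimal coefficient of the smoothness term (Cor. 1).

## 2 Preliminaries

This section recalls the estimator and the two settings of [1]. We fix $\theta\in\mathbb R^d$ and $\mu>0$, and all expectations are conditional on $\theta$. For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

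### 2.1 The Noisy ZO Gradient Estimator

Let $\tilde F(x,\xi)$ be a noisy evaluation of $F:\mathbb R^d\to\mathbb R$, and let $u\sim\mathcal N(0,I_d)$. The noisy and noise-free estimators are
$$
\hat g=\frac{\tilde F(\theta+\mu u,\xi_+)-\tilde F(\theta,\xi_-)}{\mu}\,u,
\qquad
g_F=\frac{F(\theta+\mu u)-F(\theta)}{\mu}\,u. \tag{1}
$$
As in [1], the conditional law of each evaluation given $u$ depends only on the point queried.

We use three Gaussian moments. For every $v\in\mathbb R^d$,
$$
\mathbb E\|u\|^2=d,\qquad \mathbb E\|u\|^6=d(d+2)(d+4),\qquad \mathbb E\|uu^\top v\|^2=(d+2)\|v\|^2. \tag{2}
$$
The first two are moments of the $\chi^2_d$ law. For the third, rotate $v$ onto the first axis and use $\mathbb E[u_1^2\|u\|^2]=3+(d-1)$.

### 2.2 On-Policy RL

Here $F=J$ is the expected loss of a policy, and $\tilde J(x,\xi)$ averages the loss over fresh rollouts of the policy with parameter $x$. We denote the estimators (1) by $\hat g_{\mathrm{on\_policy}}$ and $g_J$.

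### 2.3 Boltzmann Targeted SFT

Here the objective and its minibatch version are
$$
F_{\mathrm{BOLT}}=\frac1M\sum_{i=1}^M\ell_i,\qquad F_{\mathcal B}=\frac1B\sum_{i\in\mathcal B}\ell_i,
$$
where the minibatch $\mathcal B$ has size $B$ and is drawn independently of $u$. Using $F_{\mathcal B}$ for both evaluations in (1) defines $\hat g_{\mathrm{BOLT}}$. In BOLT the $\ell_i$ are weighted negative log-likelihoods [1, §2.3]. That form plays no role here, so we allow arbitrary losses.

## 3 Mismatched and Matched Data through Conditional Means

We first identify the noise-free estimator as a conditional mean (Section 3.1). We then give the hypotheses of the two regimes (Sections 3.2 and 3.3), the theorem (Section 3.4) and its consequences (Section 3.5). Assumptions 1–4 are those of [1], in the same order.

### 3.1 The Noise-Free Estimator as a Conditional Mean

**Assumption 1 (Unbiased oracle).** An evaluation at any point $x$ has mean $F(x)$ and finite variance.

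This assumption lets us choose what $\hat g$ is compared with (proof in App. B.1).

**Lemma 1 (Centering).** *Under Assumption 1, $g_F=\mathbb E[\hat g\mid u]$, and every measurable $c:\mathbb R^d\to\mathbb R^d$ satisfies*
$$
\|\hat g-g_F\|_{L^2}\le\|\hat g-c(u)\|_{L^2}.
$$

### 3.2 On-Policy RL: Independent Evaluations

**Assumption 2 (Rollout oracle).** At every $x$, the evaluation $\tilde J(x,\xi)$ has mean $J(x)$ and variance at most $\sigma_{\mathrm{roll}}^2$. Given $u$, the two evaluations in (1) are independent.

### 3.3 BOLT: A Shared Minibatch

**Assumption 3 (Smoothness).** Every $\ell_i$ is differentiable with an $L$-Lipschitz gradient.

**Assumption 4 (Gradient variance).** At every $x$, we have $\mathbb E\|\nabla F_{\mathcal B}(x)-\nabla F_{\mathrm{BOLT}}(x)\|^2\le\sigma_{\mathrm{mb}}^2/B$.

### 3.4 The Separation Theorem

The following is Theorem 1 of [1] (proof in App. B.2).

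**Theorem 1 (Oracle-noise separation).** *Suppose Assumptions 1–4 hold.*

*(i) With mismatched data,*
$$
\mathbb E\|\hat g_{\mathrm{on\_policy}}-g_J\|^2\le\frac{2d\,\sigma_{\mathrm{roll}}^2}{\mu^2}.
$$

*(ii) With matched data,*
$$
\mathbb E\|\hat g_{\mathrm{BOLT}}-g_{F_{\mathrm{BOLT}}}\|^2\le
\left(\sqrt{\frac{(d+2)\sigma_{\mathrm{mb}}^2}{B}}+L\mu\sqrt{d(d+2)(d+4)}\right)^2. \tag{3}
$$

**Remark (What is saved).** The proof of (ii) in [1] works with $F_{\mathcal B}-F_{\mathrm{BOLT}}$, whose gradient is only known to be $2L$-Lipschitz. Applied to that function, the mean value theorem gives (3) with $2L$ in place of $L$, which is too weak. The factor of two is recovered in [1] by writing the remainder as an integral and estimating it along the segment.

Lemma 1 removes the second function before any calculus is done, so the factor is never lost. The double difference, the $2L$-Lipschitz estimate, the integral representation and its bound (Steps 1–3 of [1, App. C.6]) all drop out. The closing triangle inequality and the moments (2) are common to both proofs. Part (i) is the computation of [1], without its intermediate statements.

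### 3.5 Consequences

Small changes to the argument give three further facts (proof in App. B.3). None of them is needed for Theorem 1.

**Corollary 1.** *Suppose Assumptions 1–4 hold.*

*(a) With mismatched data, $\mathbb E\|\hat g_{\mathrm{on\_policy}}-g_J\|^2\ge d\operatorname{Var}(\tilde J(\theta,\xi))/\mu^2$.*

*(b) Bound (3) also holds for symmetric differences, where both estimators query $\theta\pm\mu u$ and divide by $2\mu$.*

*(c) In (3) and in (b), $L$ can be replaced by $L/2$. In (3), it cannot be replaced by $\kappa L$ for any absolute constant $0\le\kappa<1/2$.*

**Remark.** Part (a) shows that the $1/\mu^2$ growth occurs whenever the rollout variance at $\theta$ is positive. Part (b) covers the finite difference used in the ZO-BOLT algorithm of [1]. The convergence theorem [1, Thm. 2] uses only two properties of the oracle noise: zero conditional mean and a second-moment bound. Lemma 1 and Theorem 1 supply both, so that theorem applies unchanged.

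## 4 Conclusions and Limitations

The oracle noise in both regimes is an averaged conditional variance. For independent evaluations, two variances add and are divided by $\mu^2$. For a shared minibatch, the mean value theorem cancels $\mu$ exactly, and centering makes it unnecessary to expand the full objective.

**Limitations.** The original proof is already elementary, and our saving lies in part (ii). Our proof of that part uses Assumption 1, which for BOLT reads $\mathbb EF_{\mathcal B}=F_{\mathrm{BOLT}}$. This is a hypothesis of [1, Thm. 1] and holds for uniform sampling. The auxiliary statement [1, Prop. 2] omits it. For biased minibatches we have nothing simpler than the argument of [1], which is recorded at the end of App. B.3 for completeness.

## Appendix A: Related Work

**Moment bounds for ZO estimators.** Theorem 1 is due to Chen et al. [1], and theirs is the only earlier proof of it that we know. Bounding a ZO estimator by a directional derivative plus a smoothness error is standard [2, 3, 4]. The closest prior statement is Lemma 1 of Duchi et al. [4], which involves the same two moments of $u$. Applied to $F_{\mathcal B}-F_{\mathrm{BOLT}}$, their inequality gives $2a^2+2b^2$ where (3) has $(a+b)^2$, so it does not yield the stated constants. Wan et al. [9] compute minibatch moments up to $O(\mu^2)$ terms, assuming Lipschitz Hessians.

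**Independent sampling and common random numbers.** The contrast between the two regimes is classical in simulation. Zazanis and Suri [6] analyze finite differences without common random numbers, and L'Ecuyer and Perron [7] analyze them with common random numbers. Applying the mean value theorem to each sample path is a standard device in that literature (see, for example, [8]), and we borrow it from there.

**Centering and conditioning.** Lemma 1 is the textbook least-squares property of conditional expectation. In ZO analysis, Xiao et al. [10] bound a variance by a second moment, Tan et al. [11] condition on a shared perturbation, and Shamir [12] subtracts a freely chosen constant from the evaluations. What this note adds is the observation that the center $uu^\top\nabla F(\theta)$ makes the plain mean value theorem strong enough for (3).

## Appendix B: Proofs

### B.1 Proof of Lemma 1

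Taking the mean of $\hat g$ in (1) with $u$ fixed gives $g_F$. The bias–variance identity then reads
$$
\mathbb E\big[\|\hat g-c(u)\|^2\mid u\big]=\mathbb E\big[\|\hat g-g_F\|^2\mid u\big]+\|g_F-c(u)\|^2 .
$$
Drop the last term and average over $u$. ∎

### B.2 Proof of Theorem 1

**(i)** Given $u$, the two evaluations are unbiased and independent, so their variances add:
$$
\mathbb E\big[\|\hat g-g_J\|^2\mid u\big]
=\frac{\|u\|^2}{\mu^2}\Big(\operatorname{Var}\big(\tilde J(\theta+\mu u,\xi_+)\mid u\big)+\operatorname{Var}\big(\tilde J(\theta,\xi_-)\big)\Big). \tag{4}
$$
Each variance is at most $\sigma_{\mathrm{roll}}^2$, and $\mathbb E\|u\|^2=d$.

**(ii)** Write $F=F_{\mathrm{BOLT}}$. The mean value theorem for $t\mapsto F_{\mathcal B}(\theta+tu)$ on $[0,\mu]$ gives $\hat g=uu^\top\nabla F_{\mathcal B}(z)$ for some $z$ with $\|z-\theta\|\le\mu\|u\|$. By Assumption 3, $\nabla F_{\mathcal B}$ is $L$-Lipschitz. So for every $u$ and $\mathcal B$,
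$$
\|\hat g-uu^\top\nabla F_{\mathcal B}(\theta)\|\le L\mu\|u\|^3. \tag{5}
$$
Apply Lemma 1 with $c(u)=uu^\top\nabla F(\theta)$, and then the triangle inequality with (5):
$$
\begin{aligned}
\|\hat g-g_F\|_{L^2}
&\le\|\hat g-uu^\top\nabla F(\theta)\|_{L^2}\\
&\le\big\|uu^\top\big(\nabla F_{\mathcal B}(\theta)-\nabla F(\theta)\big)\big\|_{L^2}+L\mu\sqrt{\mathbb E\|u\|^6}\\
&\le\sqrt{(d+2)\sigma_{\mathrm{mb}}^2/B}+L\mu\sqrt{d(d+2)(d+4)} .
\end{aligned}
$$
The last line uses (2), the independence of $\mathcal B$ and $u$, and Assumption 4. Squaring gives (3). ∎

### B.3 Proof of Corollary 1

**(a)** Drop the first variance in (4) and average over $u$.

**(b)** The proof of Lemma 1 is unchanged for symmetric differences. The mean value theorem on $[-\mu,\mu]$ again gives (5), and the rest of App. B.2 applies as written.

**(c)** The difference quotient of $F_{\mathcal B}$ is the average of $u^\top\nabla F_{\mathcal B}(\theta+tu)$ over $t\in[0,\mu]$, or over $t\in[-\mu,\mu]$ in the symmetric case. The average of $|t|$ is $\mu/2$ in both cases, so (5) improves to
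$$
\|\hat g-uu^\top\nabla F_{\mathcal B}(\theta)\|\le\tfrac12L\mu\|u\|^3. \tag{6}
$$
Using (6) in App. B.2 replaces $L$ by $L/2$.

For optimality we smooth the example $x\mapsto\|x\|$ of [4, §2.2]. Let $L>0$, $\theta=0$ and $\rho=2\mu\sqrt d$, and set
$$
h(x)=\begin{cases}L\|x\|^2/2,&\|x\|\le\rho,\\ L\rho\,(\|x\|-\rho/2),&\|x\|>\rho.\end{cases}
$$
The gradient of $h$ is $L$ times the projection onto the ball of radius $\rho$. It is therefore $L$-Lipschitz, with norm at most $L\rho$.

Take $M=2$, $\ell_1=h$, $\ell_2=-h$, and a uniform minibatch of size $B=1$. Then $F_{\mathrm{BOLT}}=0$, and Assumptions 1, 3 and 4 hold with $\sigma_{\mathrm{mb}}=L\rho$. As $d\to\infty$, we have $\|u\|^2/d\to1$ in probability, so the left side of (3) satisfies
$$
\frac{\mathbb E[h(\mu u)^2\|u\|^2]}{\mu^2}
\ge\frac{L^2\mu^2}{4}\,\mathbb E\big[\|u\|^6\,\mathbf 1\{\|u\|^2\le4d\}\big]
\ge\big(\tfrac14-o(1)\big)L^2\mu^2d^3 .
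$$
With $\kappa L$ in the smoothness term, the right side of (3) is
$$
L^2\mu^2d(d+2)\big(2+\kappa\sqrt{d+4}\big)^2=(\kappa^2+o(1))L^2\mu^2d^3 .
$$
Hence $\kappa\ge1/2$. ∎

**Biased minibatches.** If Assumption 1 is dropped, apply the reasoning behind (6) to the $2L$-smooth function $F_{\mathcal B}-F$, where $F=F_{\mathrm{BOLT}}$. It gives
$$
\big\|\hat g-g_F-uu^\top\big(\nabla F_{\mathcal B}(\theta)-\nabla F(\theta)\big)\big\|\le L\mu\|u\|^3 .
$$
The triangle inequality, (2) and Assumption 4 then yield (3). This is the argument of [1].
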